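\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\w}{\omega}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mfK}{\mathfrak{K}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{On the Worst-Case Key Rate of Secure Network Coding over a Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a large field, $r$ key symbols protect a multicast message from an eavesdropper on any $r$ channels. We ask how much key may be needed when the field $\Fq$ is fixed and each channel carries one symbol, among networks on which a perfectly secure zero-error code, linear or not, exists. For one message symbol, and for every fixed $q$, security-level $r\geq1$ and minimum cut capacity larger than $r$, we show that the worst-case optimal rate of a uniform key is $\Theta(|E|^r\log|E|)$, where $|E|$ is the number of channels. The key may thus have to be much longer than everything the network transmits. In particular, some binary networks with $O(r^3)$ channels can multicast one bit securely, but only with at least $2^r-1$ bits of uniform key. If the key may have any distribution, its worst-case entropy is only $r\log_q|E|+O(1)$ symbols. If a fixed positive leakage of less than one symbol is allowed and $r\geq2$, the worst-case rate of a uniform key on the same class of networks is $\log_q\log|E|+O(1)$.
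\end{abstract}

\begin{IEEEkeywords}
Secure network coding, rate of the key, fixed alphabet, nonlinear codes, perfect security, imperfect security
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{oding} at the nodes of a network lets a source multicast at the rate $C_{\min}$, the smallest cut capacity between the source and a sink \cite{ACLY}. Cai and Yeung \cite{CY} added an eavesdropper who reads any $r$ channels. They showed that $\w=C_{\min}-r$ message symbols can be hidden perfectly by a key of $r$ uniform symbols, and that both numbers are optimal. Their construction works when the field has more than $\binom{|E|}{r}$ elements, $E$ being the set of channels.

Much of the later work concerns this field size. Feldman \emph{et al.} \cite{Feldman} lowered it by giving up part of the capacity. El Rouayheb \emph{et al.} \cite{ESS} and Guang and Yeung \cite{GY} lowered it by using the structure of the network, and Silva and Kschischang \cite{SK} replaced a large field by long packets. Small alphabets are known to behave differently even without an eavesdropper: a multicast network can have a binary solution and no binary linear one \cite{DFZ}.

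The key is the other resource that security consumes. Cheng and Yeung \cite{ChY} bounded its entropy for arbitrary wiretap sets. Guang, Lu and Fu \cite{GLF} asked whether a shorter message permits a shorter key. They found that the optimal key rate remains $r$ when $\w+r<C_{\min}$, and concluded that it is governed by the security-level alone. This fact is used, for instance, in \cite{GYF}. Their converse concerns scalar linear codes, and their achievability needs a field that is large in terms of the network.

This leaves a natural question. Suppose that the alphabet is given, as it is for binary channels, and that the network does have a secure code over it. \emph{How much key may the best such code need?} The answer is not limited by $C_{\min}-\w$, because no sink has to decode the key.

In this paper we answer the question for one message symbol, for every fixed field, every $r\geq1$ and every $C_{\min}>r$. For a uniform key, as in \cite{GLF}, the worst-case optimal rate is $\Theta(|E|^r\log|E|)$. So the quantity $\binom{|E|}{r}$, which bounds the size of a sufficient field, gives up to a logarithmic factor the number of key \emph{symbols} that a small field can require. For a key with an arbitrary distribution, the worst-case entropy is $r\log_q|E|+O(1)$ symbols. For $r\geq2$ we also find the order of the worst case for linear codes, and the worst case under imperfect security. The lower bounds hold on networks without coding nodes, so they are also statements about secret sharing with shares of a prescribed size. Our implied constants are very large.

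The closest earlier lower bounds on randomness, in secure network coding \cite{CY,ChY} and in secret sharing \cite{BGS,Csirmaz}, come from the joint entropy of what is transmitted. They cannot exceed the total length of the transmission, whereas our bound for uniform keys does. We know of no earlier result of this kind for wiretap networks.

Several of our tools are borrowed. The upper bounds are routine. They use basic solutions of a linear program, as in Koller and Megiddo \cite{KM}, and Newman's sampling argument \cite{Newman}, which was applied to imperfect privacy in \cite{AV}. The main work is the converse, which shows that a network can force a function of the key to have a distribution specified by a circuit. It starts from the case of equality in a collision argument of Kilian and Nisan (see \cite{CCX,BGK}). It also uses a balanced form of the long code \cite{BGSud} and the masked evaluation of circuits \cite{ISW,Trichina}. The use of Hadamard matrices to obtain ill-conditioned linear systems goes back to H{\aa}stad \cite{Hastad} and Alon and V\~u \cite{AlonVu}.

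\section{Main Results}

Let $G=(V,E)$ be a directed acyclic network with a source $s$ and a nonempty set of sinks, and let $q$ be a prime power. Each channel $e$ carries one symbol $Y_e\in\Fq$, and $Y_A=(Y_e:e\in A)$. The message $M$ is uniform on $\Fq^{\w}$. The key $K$ is independent of $M$ and takes values in a finite set $\mfK$. In a \emph{code}, each channel leaving $s$ carries a function of $(M,K)$, each other channel carries a function of the symbols entering its tail, and each sink recovers $M$ with probability one. The functions need not be linear.

\begin{defn}
A code is \emph{$r$-secure} if $Y_A$ is independent of $M$ whenever $|A|\leq r$. The network is \emph{solvable}, for the given $q$, $\w$ and $r$, if it has an $r$-secure code.
\end{defn}

\begin{defn}
The rate of the key is $H(K)/\log q$. For a solvable network, $r_K^*(G)$ is the least rate of an $r$-secure code with a uniform key, and $h_K^*(G)$ is the infimum of the rate over $r$-secure codes with keys of any distribution.
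\end{defn}

Our lower bounds use \emph{two-layer} networks. Here $s$ has one channel to each of several relays, and we call these channels, or the symbols on them, \emph{shares}. A sink is specified by a set of shares, and has one channel from each of the corresponding relays. Its minimum cut capacity is the size of this set. In any $r$-secure code, any $r$ shares are independent of $M$ and the shares of each sink determine $M$. Conversely, shares with these two properties give an $r$-secure code when the relays forward them.

\subsection{Perfect Security Case}

\begin{thm}\label{thm_main}
Fix a prime power $q$ and integers $r\geq1$ and $n\geq r+1$, and let $\w=1$. Let $G$ range over the solvable networks with $C_{\min}=n$ and at most $L$ channels. Then, as $L\to\infty$,
\begin{align*}
\max_G r_K^*(G)=\Theta(L^r\log L),\qquad
\max_G h_K^*(G)=r\log_qL+O(1).
\end{align*}
The upper bounds hold for every fixed $\w$, and the lower bounds are attained by two-layer networks.
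\end{thm}

\begin{IEEEproof}[Proof of the achievability]
Take an $r$-secure code and keep its functions at all nodes other than $s$. Let $\mX_m$ be the set of words that $s$ sends with positive probability when $M=m$. Any distributions $p_m$ on the sets $\mX_m$ preserve decodability. They give $r$-security exactly when $\Pr(Y_A=y\mid M=m)=\Pr(Y_A=y\mid M=0)$ for all $m\neq0$, $|A|=r$ and $y\in\Fq^r$. With the $q^{\w}$ normalizations, these are at most
\begin{align}\label{equ_D}
D=q^{\w+r}\binom{|E|}{r}
\end{align}
linear equations in the numbers $p_m(x)$, with coefficients $0,\pm1$.

The nonnegative solutions form a nonempty polytope. Take a vertex. Its positive entries solve a nonsingular square subsystem, so there are at most $D$ of them. By Cramer's rule and Hadamard's inequality they have a common denominator $\Delta\leq D^{D/2}$. A uniform key with $\Delta$ values generates every $p_m$, and hence $r_K^*(G)\leq\frac D2\log_qD$.

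Next, for each $m$, cut $[0,1]$ into intervals whose lengths are the positive values of $p_m$. The common refinement has at most $D$ intervals. The one containing a uniform point is a key that generates every $p_m$. Hence $h_K^*(G)\leq\log_qD$.
\end{IEEEproof}

For the converse, let $\w=1$ and put $\nu=n-r+1\geq2$. We first build networks that force prescribed distributions on small groups of shares (Lemma \ref{lem_system}). We then make these groups evaluate a circuit, so that security against $r$ channels becomes a system of equations on the distribution of its input (Lemma \ref{lem_circuit}). Finally, we choose a circuit of size $O(N)$ whose equations force a positive probability of at most $N^{-(N^r-1)}$. Two preliminary lemmas are needed.

\begin{lemma}\label{lem_pair}
Let $U_1,U_2,\ldots$ be finitely many pairwise independent uniform elements of $\Fq$, and let $B$ be an event of probability $p>0$. Then all but at most $q/p$ of the $U_l$ take every value with positive probability given $B$.
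\end{lemma}

\begin{IEEEproof}
Suppose that $d\geq1$ of the $U_l$ each miss a value $a_l$ on $B$. The number of these indices with $U_l=a_l$ has mean $d/q$ and variance at most $d/q$, and it is zero on $B$. Chebyshev's inequality gives $p\leq q/d$.
\end{IEEEproof}

A function from a finite set to $\Fq$ is \emph{balanced} if it takes all $q$ values equally often.

\begin{lemma}\label{lem_rigid}
Let $|\Omega|=k=q\kappa$ with $\kappa\geq6$ an integer, and let $F$ be a list of balanced functions on $\Omega$ that contains each of them at least once. Let $X$ and $Y$ be independent random words in $\Fq^F$, with supports $\mX$ and $\mY$, all of whose entries are uniform. Suppose that for all $x\in\mX$ and $y\in\mY$ there are $\alpha,\beta\in\Omega$, possibly equal, such that
\begin{align}\label{equ_agree}
x_f=y_f\iff f(\alpha)=f(\beta)\qquad(f\in F).
\end{align}
Then there are permutations $\pi_f$ of $\Fq$ such that $X$ and $Y$ are both uniform on the $k$ words $(\pi_f(f(\alpha)))_{f\in F}$, $\alpha\in\Omega$.
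\end{lemma}

\begin{IEEEproof}
Any assignment of values to at most six points extends to a balanced function. Thus (\ref{equ_agree}) determines the set $\gamma(x,y)=\{\alpha\}\sd\{\beta\}$, which is empty if $x=y$ and is a pair otherwise.

Take one copy of each balanced function. The fraction of these on which $X$ and $Y$ agree has mean $1/q$. It equals $1$ if $X=Y$, and $(\kappa-1)/(k-1)$ otherwise. It follows that
\begin{align}\label{equ_coll}
\Pr(X=Y)=1/k.
\end{align}
In particular, we may fix a word $o\in\mX\cap\mY$.

Let $x\in\mX$ and $y\in\mY$. Equality is transitive, so no balanced function is constant on exactly two of $\gamma(x,o)$, $\gamma(o,y)$ and $\gamma(x,y)$. Regard the nonempty ones as the edges of a multigraph. It has no bridge, since otherwise some balanced function would separate the ends of the bridge and be constant on the other two sets. Therefore:
\begin{quote}
$(*)$ If $\gamma(x,o)$ and $\gamma(o,y)$ are different pairs, then they form a triangle with $\gamma(x,y)$.
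\end{quote}

Consider the two families of pairs $\gamma(x,o)$, $x\in\mX\setminus\{o\}$, and $\gamma(o,y)$, $y\in\mY\setminus\{o\}$. Each covers more than $\kappa$ points. Otherwise some balanced $f$ would be constant on all its pairs, and $X_f$ or $Y_f$ would be constant. By $(*)$, each pair of one family meets each pair of the other. So neither family contains two disjoint pairs, as the other would then cover at most four points. An intersecting family of pairs that covers more than three points is a star. Both families are therefore stars with at least six pairs, and they have the same center $\alpha_0$.

For $x\in\mX\cup\mY$, define $\alpha(x)$ by $\gamma(x,o)=\{\alpha_0\}\sd\{\alpha(x)\}$. Since $\Pr(X_f=o_f)=1/q$ for all $f$, the point $\alpha(X)$ lies in each $\kappa$-set containing $\alpha_0$ with probability $1/q$. Hence the points other than $\alpha_0$ are equally likely, and any $k-\kappa$ of them have total probability $1-1/q$. So $\alpha(X)$ is uniform, and likewise $\alpha(Y)$.

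Now $\Pr(\alpha(X)=\alpha(Y))=1/k$. Comparing with (\ref{equ_coll}), we see that $\alpha(x)=\alpha(y)$ implies $x=y$ for $x\in\mX$ and $y\in\mY$. Thus $\mX=\mY$, and $\alpha$ is a bijection from this set to $\Omega$. By $(*)$, $\gamma(x,y)=\{\alpha(x)\}\sd\{\alpha(y)\}$. So $x_f=y_f$ exactly when $f(\alpha(x))=f(\alpha(y))$, which defines $\pi_f$.
\end{IEEEproof}

\begin{defn}
A \emph{system} consists of finitely many $\Fq$-valued variables $a_v$, which are functions of $M$ and a key, a family $\mS$ of \emph{scopes}, and a family $\mD$ of \emph{decoding sets}. A scope is a set of one to four variables, and every variable lies in a scope. We require the following.
\begin{enumerate}
\item[(S1)] Each variable is uniform. For each scope $S$, the tuple $a_S$ of its variables is independent of $M$ and uniform on its support.
\item[(S2)] The variables of any $r$ scopes are jointly independent of $M$.
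\item[(S3)] Each decoding set consists of $r+1$ variables that determine $M$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem_system}
For every system there is a solvable two-layer network with $C_{\min}=n$ and the following property. In every $r$-secure code on it, there are functions $\hat a_v$ of $(M,K)$ such that:
\begin{enumerate}
\item[(a)] $\hat a_S$ has the same distribution as $a_S$ for each scope $S$;
\item[(b)] any $r$ of the $\hat a_v$ are jointly independent of $M$;
\item[(c)] the $\hat a_v$ of each decoding set determine $M$.
\end{enumerate}
The network has $O(r|\mS|)$ shares and $O(r^2|\mS|+r|\mD|)$ channels, with constants depending only on $q$ and $\nu$.
\end{lemma}

\begin{IEEEproof}
We describe the network together with one code on it.

\noindent\textbf{Construction:}
\begin{enumerate}
\item Add to the key an independent uniform $\rho\in\Fq^3$. For a scope $S$, let $\Omega_S$ be the support of $(a_S,\rho)$. Its size $k_S$ is a multiple of $q$ between $q^4$ and $q^7$. Let $F_S$ be the set of balanced functions on $\Omega_S$. Regard $f\in F_S$ as the random variable $f(a_S,\rho)$, which is uniform given $M$. Put $\mF=\bigcup_SF_S$, identifying equal random variables. Note that every $a_v$ belongs to $\mF$.

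\item Let $J=q^9+2$. Add independent uniform \emph{pads} $u_{j,l}\in\Fq$ for $1\leq j\leq r-1$ and $1\leq l\leq J$. Each member of $\mF$ and each pad is sent on $\nu$ shares.

\item The \emph{windows} are $W_0=\{u_{1,1},\ldots,u_{r-1,1}\}$ and the sets $W_{j,l}$ obtained from it by replacing $u_{j,1}$ with $u_{j,l}$. For $r=1$ the only window is empty. As a set of shares, a window consists of the first copies of its pads. Put $M_W=M-\sum_{u\in W}u$.

\item A \emph{pencil} $(e,W)$ consists of $q$ \emph{lines} indexed by $c\in\Fq$, where line $c$ is a set of $\nu$ shares carrying $e+cM_W$. Line $0$ consists of the shares of $e$ from step 2, and the other lines are new. Create the pencils $(f,W)$ for all $f\in\mF$ and all windows $W$, and the pencils $(u_{j,l'},W_{j,l})$ for all $j$ and all $l'<l$.

\item For each pencil $(e,W)$ and each set of $\nu$ of its shares that meets at least two lines, create a sink with these shares and $W$.

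\item Call a map $\delta:F_S\to\Fq$ \emph{legal} if there are $\alpha,\beta\in\Omega_S$ and $\lambda\neq0$ such that $\delta(f)=\lambda(f(\alpha)-f(\beta))$ for all $f$. For each $S$, each $W$ and each illegal $\delta$, create a sink with $W$ and with line $\delta(f)$ of $(f,W)$ for every $f\in F_S$.

\item For each decoding set, create a sink with all copies of its variables.
\end{enumerate}

There are $O(r)$ windows and $|\mF|=O(|\mS|)$, which gives the stated size. The sinks of step 5 have exactly $n$ shares and the others have at least $n$, so $C_{\min}=n$.

\emph{Decodability.} Two lines of a pencil give $M_W$, so the sinks of step 5 decode. If a sink of step 6 saw the same symbols for messages $m\neq m'$, with $(a_S,\rho)$ equal to $\alpha$ and $\beta$ respectively, then $\delta(f)=(f(\alpha)-f(\beta))/(m'-m)$ would be legal. Step 7 is covered by (S3).

\emph{Security.} The distribution of a vector over $\Fq$ is determined by the distributions of its linear combinations. So it suffices to show that a combination $Z$ of at most $r$ shares, with nonzero coefficients, is independent of $M$. Write $Z$ as a combination of at most $r$ members of $\mF$, plus $\mu M$, plus a linear form in the pads. If this form is nonzero, $Z$ is uniform given $M$. If it is zero and $\mu=0$, then (S2) applies. Suppose that it is zero and $\mu\neq0$. We show that $Z=\lambda f+\mu M$ for a single $f\in\mF$ and some $\lambda\neq0$, so that $Z$ is again uniform given $M$.

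Put $b=M_{W_0}$ and eliminate $M$ in favor of $b$. Every share is either of the form $f+cb$, or it is of \emph{class} $j$ and \emph{level} $l$, meaning that it is
\begin{align*}
u_{j,l}\qquad\text{or}\qquad e+c\,(b+u_{j,1}-u_{j,l}).
\end{align*}
In the second form $l\geq2$, $c\neq0$, and $e$ is a member of $\mF$ or a pad $u_{j,l'}$ with $l'<l$. Since $\mu M=\mu b+\mu\sum_ju_{j,1}$, the pads in the shares of class $j$ must combine to $\mu u_{j,1}$. So each of the $r-1$ classes occurs, and a class that occurs once is represented by $u_{j,1}$.

If all classes occur once, the term $\mu b$ comes from a single share $f+cb$, as required. Otherwise one class $j$ occurs twice, and its two shares supply $\mu b$. One of them has the second form. The pad of highest level must cancel, so both have the same level $l\geq2$. If both had the second form, cancelling $u_{j,l}$ would also cancel $b$. So one of them is $u_{j,l}$, and the two combine to $\lambda e+\mu(b+u_{j,1})$ with $\lambda\neq0$. Their pads must combine to $\mu u_{j,1}$, so $e\in\mF$, as required. The network is therefore solvable.

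Now consider an \emph{arbitrary} $r$-secure code on this network.

\emph{Step 1: the shares given a window.} Fix a window $W$, a possible value of $Y_W$, and messages $m\neq m'$. Draw two independent samples of all the shares, conditioned on this value and on $M=m$ and $M=m'$ respectively. Since $|W|=r-1$, each single share has the same distribution in the two samples. They therefore agree on it with probability at least $1/q$, with equality only if it is uniform. So the expected number of agreements among the $q\nu$ shares of a pencil $(e,W)$ is at least $\nu$.

The two samples cannot agree on all the shares of a sink. By step 5 they agree on at most $\nu$ shares of the pencil, and on exactly $\nu$ only if these form a line. Hence they always agree on one whole line and on no other share of the pencil, and each share of the pencil is uniform given $Y_W$ and $M$.

For $f\in F_S$, let $\delta(f)$ be the line of $(f,W)$ on which the samples agree. By step 6, $\delta$ is legal. Let $X_S$ be the word formed by the shares on the lines $0$ of all $f\in F_S$. Its two samples satisfy (\ref{equ_agree}), so Lemma \ref{lem_rigid} applies. Thus, given $Y_W$, the word $X_S$ is independent of $M$ and is uniform on $k_S$ words of the form described in that lemma. In particular,
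\begin{align}\label{equ_flat}
\Pr(X_S=x\mid Y_W)\in\{0,1/k_S\}\qquad\text{for all $x$ and $W$.}
\end{align}

\emph{Step 2: removing the window.} So far the $k_S$ words could depend on the value of the window. We show that they do not. Fix $j$, and condition on the shares of $W_0$ other than the $j$th. Let $U_l$ be the symbol on the first copy of $u_{j,l}$. By Step 1 for the pencils $(u_{j,l'},W_{j,l})$, the symbols $U_1,\ldots,U_{J-1}$ are uniform and pairwise independent.

Suppose that $X_S=x$ has probability $p>0$. By (\ref{equ_flat}), $p\geq1/(qk_S)\geq q^{-8}$. As $J-1>q^9$, Lemma \ref{lem_pair} gives an $l$ with $\Pr(X_S=x\mid U_l=a)>0$ for all $a$. Then $p=1/k_S$ by (\ref{equ_flat}). The numbers $\Pr(X_S=x\mid U_1=a)$ are at most $1/k_S$ and have average $p$, so they all equal $p$.

Thus any one coordinate of a possible value of $Y_{W_0}$ can be changed arbitrarily. The new value is again possible, and it gives the same conditional distribution of $X_S$. So $X_S$ is independent of $Y_{W_0}$. Consequently there is a uniform random point $\hat\alpha_S\in\Omega_S$, determined by $X_S$, such that each copy of $f\in F_S$ carries a fixed permutation of $f(\hat\alpha_S)$.

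\emph{Step 3: consistency between scopes.} Let $a_v$ lie in scopes $S$ and $S'$. Let $\beta,\beta'\in\Fq^4$ be the $(a_v,\rho)$-coordinates of $\hat\alpha_S$ and $\hat\alpha_{S'}$. Every balanced function of $(a_v,\rho)$ lies in $F_S\cap F_{S'}$. For two outcomes $x,y$ of the code, the set of these functions on whose shares $x$ and $y$ agree determines both sides of the equation
\begin{align*}
\{\beta(x)\}\sd\{\beta(y)\}=\{\beta'(x)\}\sd\{\beta'(y)\}
\end{align*}
by the same rule, so the equation holds. Given $x$, choose $y,y'$ with $\beta(x),\beta(y),\beta(y')$ distinct. Then $\beta'(x)$ lies in both $\{\beta(x),\beta(y)\}$ and $\{\beta(x),\beta(y')\}$, so $\beta'(x)=\beta(x)$.

We may therefore define $\hat a_v$ as the $a_v$-coordinate of $\hat\alpha_S$ for any scope $S$ containing $a_v$. This gives (a). Each copy of $a_v$ carries a permutation of $\hat a_v$, so security gives (b) and step 7 gives (c).
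\end{IEEEproof}

A \emph{circuit} is a sequence of $\Fq$-valued \emph{wires}. Each wire is an input, or a gate $c_1gg'+c_2g+c_3g'+c_4$, where $g,g'$ are distinct earlier wires and the $c_i$ are constants. Such gates can copy, add and multiply wires, and can perform Boolean operations on wires with values $0,1$.

\begin{defn}
Consider a circuit with a distinguished wire $w$. A \emph{test} is a tuple $(\Gamma_1,\ldots,\Gamma_r)$ of nonempty sets of wires. A distribution of the input \emph{passes} the test if $w$ is uniform and is independent of $(g_1,\ldots,g_r)$ for every choice of $g_j\in\Gamma_j$.
\end{defn}

\begin{lemma}\label{lem_circuit}
Take a circuit with at most $\Lambda$ wires and four tests, each with $\sum_j|\Gamma_j|\leq\Lambda$. Suppose that some input distribution passes all four. Then there is a solvable two-layer network with $C_{\min}=n$ and $O_{q,r,n}(\Lambda)$ channels such that, in every $r$-secure code on it, some function of $K$ has a distribution that passes all four tests. For $q=2$ and $n=r+1$, the network has $O(r\Lambda)$ shares and $O(r^2\Lambda)$ channels, with absolute constants.
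\end{lemma}

\begin{IEEEproof}
Let the input $\xi$ have a passing distribution, independently of $M$. We build a system. A \emph{fresh} symbol is a new independent uniform key symbol.

\noindent\textbf{Construction:}
\begin{enumerate}
\item For each test, add inputs $z_1,\ldots,z_r$. The first $r-1$ receive fresh values, and $z_r$ receives the value for which $w+\sum_jz_j=M$. Also add fresh inputs $z'_1,\ldots,z'_{r-1}$ and gates computing $z'_r=-w-\sum_{j<r}z'_j$. Add the gates $z_j+\lambda g$ and $z'_j+\lambda g$ for all $j$, $g\in\Gamma_j$ and $\lambda\in\Fq$.

\item If $q>2$, add fresh inputs $\zeta_l$ for $1\leq l\leq2q^{r+2}+1$, and all gates $w-\zeta_l$ and $z_j+\zeta_l$.

\item For each wire $h$, take a fresh \emph{mask} $h^0$. The variables of $h$ include $h^0$ and $h^1=h^0+h$.

\item For a gate $h$ with arguments $g,g'$, substitute $g=g^1-g^0$ and $g'=g'^1-g'^0$. This writes $h$ as a sum of four terms, each a function of one pair $(g^a,g'^b)$. Add them one at a time to $h^0$, obtaining variables $h_{(0)}=h^0,h_{(1)},\ldots,h_{(4)}=h^1$. Each addition gives a scope $\{h_{(i-1)},g^a,g'^b,h_{(i)}\}$.

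\item Call the wires $w$, $z_j$, $z_j+\lambda g$, $z'_j+\lambda g$, $\zeta_l$, $w-\zeta_l$ and $z_j+\zeta_l$ \emph{exposed}. Each exposed wire $h$ is itself a variable, with the scope $\{h^0,h^1,h\}$. All pairs $\{\zeta_l,\zeta_{l'}\}$ and all single variables are also scopes.

\item For each test, $\{w,z_1,\ldots,z_r\}$ is a decoding set. So is each set obtained from it by replacing $w$ and one $z_j$ with $w-\zeta_l$ and $z_j+\zeta_l$.
\end{enumerate}

Every exposed wire is uniform given $M$; for $r=1$ this uses the assumption that $\xi$ passes. In a scope of step 4, the first three variables are independent and uniform given $M$ and all the wires, because $h$, $g$ and $g'$ have different masks. They determine the fourth. Conditions (S1) and (S3) follow.

To check (S2), say that a scope has type $(\tau,j)$ if it was created for the wire $z_j$ of test $\tau$, or for one of the gates $z_j+\lambda g$ and $z_j+\zeta_l$. Such a scope is a function of $z_j$, one wire of $\Gamma_j$, the masks and the $\zeta_l$. All other scopes are functions of $\xi$, the masks, the $z'_j$ and the $\zeta_l$. Given these and $M$, any $r-1$ of the $z_j$ from each test are jointly uniform. So $r$ scopes are independent of $M$ unless, for one test $\tau$, their types are $(\tau,1),\ldots,(\tau,r)$. In that case they are functions of $z_1,\ldots,z_r$, of wires $g_j\in\Gamma_j$, and of independent fresh symbols. Since $\xi$ passes, $w$ is uniform given $(M,g_1,\ldots,g_r)$, and hence so is $(z_1,\ldots,z_r)$. This proves (S2).

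Apply Lemma \ref{lem_system} to this system. The size bounds follow, since step 2 is absent when $q=2$. Consider any $r$-secure code on the resulting network, and put $\hat h=\hat h^1-\hat h^0$ for each wire. By (a), these values satisfy all the gate equations and agree with the variables of the exposed wires, and the $\hat\zeta_l$ are uniform and pairwise independent.

Fix a test and write $\hat z=(\hat z_0,\hat z_1,\ldots,\hat z_r)$ with $\hat z_0=\hat w$. Given any $r$ coordinates, $M$ is uniform by (b), and is a function of the remaining coordinate by (c). So that coordinate is uniform and the function is a bijection. Therefore $\hat z$ is uniform on $\Fq^{r+1}$ and $M=\Phi(\hat z)$, where $\Phi$ is bijective in each coordinate.

We claim that $\Phi$ depends only on the sum of the coordinates. For $q=2$ this is immediate. For $q>2$, let $x'\in\Fq^{r+1}$ arise from $x$ by subtracting $d$ from coordinate $0$ and adding $d$ to coordinate $j$. By Lemma \ref{lem_pair}, some $\hat\zeta_l$ takes all values both on $\{\hat z=x\}$ and on $\{\hat z=x'\}$. The events $\{\hat z=x,\hat\zeta_l=d\}$ and $\{\hat z=x',\hat\zeta_l=0\}$ give the same values to the decoding set containing $w-\zeta_l$ and $z_j+\zeta_l$. Hence $\Phi(x)=\Phi(x')$, which proves the claim. It follows that $\hat M=\hat w+\sum_{j\geq1}\hat z_j$ is a bijective function of $M$.

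Finally, choose $g_j\in\Gamma_j$ and $\lambda_j\in\Fq$, and put $Z=\sum_j\lambda_j\hat g_j-\hat w$. Then
\begin{align*}
\sum_{j=1}^r(\hat z'_j+\lambda_j\hat g_j)=Z,\qquad
\sum_{j=1}^r(\hat z_j+\lambda_j\hat g_j)=\hat M+Z.
\end{align*}
Both sums are independent of $M$ by (b). So the distribution of $Z$ given $M$ is invariant under all translations, and is uniform. Given $M=0$, then, every linear combination of $\hat w,\hat g_1,\ldots,\hat g_r$ that involves $\hat w$ is uniform. By Fourier inversion, $\hat w$ is uniform and independent of $(\hat g_1,\ldots,\hat g_r)$. Thus the input $\hat\xi$, evaluated at $M=0$, is a function of $K$ that passes every test.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse in Theorem \ref{thm_main}]
Let $N\geq2$ be a power of two and let $R=N^r$. Let $B$ be either the identity matrix of order $N$, or the Hadamard matrix $B_{ii'}=(-1)^{i\cdot i'}$, where $i\cdot i'$ is the inner product of the binary expansions of $i,i'\in\{0,\ldots,N-1\}$. A \emph{state} is a pair $c=(\theta,k)$ with $\theta\in\{1,2,3\}$ and $0\leq k<R$. For a distribution $p(c)=p_\theta(k)$ on the states, consider the equations
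\begin{align}
p_2(N\sigma+i)&=\sum_{i'}B_{ii'}\,p_1(N\sigma+i'),\label{equ_e1}\\
p_3(N\sigma+i)&=\sum_{i'}B_{ii'}\,p_2(N\sigma+i'),\label{equ_e2}\\
p_3(k+1)&=p_1(k),\label{equ_e3}
\end{align}
for $0\leq\sigma<N^{r-1}$, $0\leq i<N$ and $0\leq k\leq R-2$.

Each of these three families has the form
\begin{align}\label{equ_form}
\sum_{c:\ \sigma(c)=\sigma}A_i(c)\,p(c)=0\qquad\text{for all $\sigma$ and $i$},
\end{align}
with $A_i(c)\in\{0,\pm1\}$. For (\ref{equ_e1}), take $\sigma(c)=\lfloor k/N\rfloor$ and $A_i(1,k)=B_{i,k\bmod N}$, and take $A_i(2,k)=-1$ if $i=k\bmod N$. For (\ref{equ_e2}), increase $\theta$ by one. For (\ref{equ_e3}), give the state $(1,k)$ with $k\leq R-2$ the index $k$ and the sign $+1$, and give the state $(3,k)$ with $k\geq1$ the index $k-1$ and the sign $-1$. If $c$ has index $N\sigma+i$, then $\sigma(c)=\sigma$ and $A_i(c)$ is its sign. All unspecified values are zero.

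Take a circuit whose first input is $w$. The other inputs are turned into bits by $x\mapsto x^{q-1}$ and decoded to a state $c$: we use $r\log_2N$ bits for $k$, and two bits, through a fixed surjection, for $\theta$. Every distribution of $(w,c)$ arises from an input distribution.

In the first test, $\Gamma_j$ for $j<r$ consists of the indicators of the possible values of the $j$th base-$N$ digit of $k$. The set $\Gamma_r$ consists of the indicators of the possible values of $\theta$ together with the last digit. This test is passed exactly when $w$ is uniform and independent of $c$.

There is one more test for each family (\ref{equ_form}). For $j<r$, let $\Gamma_j$ consist of the indicators of the values of the $j$th digit of $\sigma(c)$. Let $\Gamma_r$ consist of the $N$ bits
\begin{align*}
g_i=\begin{cases}\mathbf 1[A_i(c)=1]&\text{if }w=0,\\ \mathbf 1[A_i(c)=-1]&\text{if }w\neq0.\end{cases}
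\end{align*}
Suppose that the first test is passed. Then this test is passed exactly when $\Pr(\sigma(c)=\sigma,\,g_i=1\mid w)$ does not depend on $w$, for all $\sigma$ and $i$. That is the condition (\ref{equ_form}). So the four tests are passed exactly when $w$ is uniform and independent of $c$, and the distribution of $c$ solves (\ref{equ_e1})--(\ref{equ_e3}).

The indicators of one digit take $O(N)$ gates. So does a column of the Hadamard matrix, since each of its parities follows from an earlier one by a single XOR. The arithmetic on $k$ takes $O(r\log N)$ gates. Hence $\Lambda=O(rN)$, with a constant depending only on $q$.

Let $B$ be the Hadamard matrix. Since $B^2=NI$, the equations give $p_3=Np_1$, and so $p_1(k)=N^{-k}p_1(0)$. Every solution is determined by $p_1(0)$. If $p_1(0)>0$, then
\begin{align*}
p_2(N\sigma+i)\geq p_1(N\sigma)\Big(1-\sum_{i'=1}^{N-1}N^{-i'}\Big)>0.
\end{align*}
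Thus exactly one distribution solves the equations, and it has $0<p_1(R-1)\leq N^{-(R-1)}$. Lemma \ref{lem_circuit} gives a solvable network $G$ with $O(N)$ channels on which the key of every $r$-secure code has an event of this probability. A uniform key therefore has $|\mfK|\geq N^{R-1}$, that is,
\begin{align}\label{equ_low}
r_K^*(G)\geq(N^r-1)\log_qN.
\end{align}

Let $B$ be the identity. Then the only distribution that solves the equations is uniform on the $3R$ states. Lemma \ref{lem_circuit} gives a solvable network $G'$ with $O(N)$ channels and $h_K^*(G')\geq\log_q(3N^r)$.

For large $L$, we can choose $N=\Theta(L)$ so that both networks have at most $L$ channels. This completes the proof.
\end{IEEEproof}

Taking $q=N=2$ and $n=r+1$ in (\ref{equ_low}), with the size bounds of Lemma \ref{lem_circuit}, gives the following.

\begin{cor}
For every $r\geq1$ there is a binary two-layer network with $O(r^2)$ shares and $O(r^3)$ channels on which one bit can be multicast $r$-securely, but every $r$-secure code with a uniform key needs at least $2^r-1$ key bits.
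\end{cor}

\begin{rem}
In terms of secret sharing, this is a partial access structure that can be realized with one-bit shares, but then only with a superpolynomial amount of uniform randomness. Over a large field, the same network needs only $r$ key symbols \cite{CY}. Private randomness at the relays does not weaken the lower bounds, since the shares must still be secure and determine $M$ at each sink. Note also that on $G'$ the size of a uniform key must be divisible by $3N^r$, and hence by $6$. So on this solvable network no key that is uniform on a vector space $\Fq^k$ works, however large $k$ is.
\end{rem}

Long keys are needed only where linear codes fail. A code is \emph{linear} if its key is uniform on some $\Fq^k$ and all its encoding functions are linear.

\begin{prop}\label{prop_lin}
If $G$ has a linear $r$-secure code over $\Fq$, then it has one with key rate at most $r+\lceil\log_q\binom{|E|}{r}\rceil$. For $\w=1$ and fixed $q$, $r\geq2$ and $n\geq r+1$, there are arbitrarily large such networks with $C_{\min}=n$ on which every linear $r$-secure code has key rate $\Omega(\log|E|)$.
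\end{prop}

\begin{IEEEproof}
A linear code is $r$-secure exactly when each combination of $r$ channels with zero key part also has zero message part. Let $k'$ be the stated rate. Replace $K$ by $K'P$, where $K'$ is uniform on $\Fq^{k'}$ and $P$ is a uniformly chosen $k'\times k$ matrix. Decodability is preserved. Fewer than $q^r\binom{|E|}{r}\leq q^{k'}$ combinations have a nonzero key part, and each loses it with probability $q^{-k'}$. So some $P$ preserves security.

For the lower bound, take shares $a_1,\ldots,a_N$. For each $\nu$-subset $I$ of the indices, add a group of $r-1$ new shares, and a sink with this group and the $a_i$, $i\in I$. Then $C_{\min}=n$ and $|E|=\Theta(N^\nu)$. Let the $a_i$ be independent and uniform, and let each group be uniform subject to the shares of its sink summing to $M$. In a combination of at most $r$ shares with zero key part, the shares of each group have equal coefficients. If the group of $I$ occurred, one further share would have to cancel $\sum_{i\in I}a_i$. This is impossible, because $\nu\geq2$ and different sets $I$ give nonproportional sums. So this linear code is $r$-secure.

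In any $r$-secure code, no $\nu$ of the shares $a_i$ are the same function of $(M,K)$, since $r$ shares of their sink would then determine $M$. For a linear code with key rate $k$, this gives $N\leq(\nu-1)q^{k+1}$.
\end{IEEEproof}

\subsection{Imperfect Security Case}

We now keep zero-error decoding but require only $I(M;Y_A)\leq\varepsilon\log q$ for $|A|\leq r$. This is the imperfect security condition of \cite{CY,GLF}, with a real level $\varepsilon$. Any fixed positive level removes almost all of the cost found in Theorem \ref{thm_main}.

\begin{thm}\label{thm_imp}
Fix $q$, $r\geq2$, $n\geq r+1$ and $0<\varepsilon<1$, and let $\w=1$. Over the solvable networks with $C_{\min}=n$ and at most $L$ channels, the largest optimal rate of a uniform key at level $\varepsilon$ is $\log_q\log L+O(1)$ as $L\to\infty$. The upper bound also holds for $r=1$ and for every fixed $\w$.
\end{thm}

\begin{IEEEproof}
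Start from an $r$-secure code. By the uniform continuity of mutual information, there is an $\eta>0$, depending only on $q,r,\w,\varepsilon$, such that the level is at most $\varepsilon$ if each probability $\Pr(Y_A=y\mid M=m)$ with $|A|=r$ changes by at most $\eta$. There are $D$ such probabilities, with $D$ as in (\ref{equ_D}). Sample a list of $t$ independent values of the key, and let the new key be a uniform position in the list. Decoding remains correct. By Hoeffding's inequality, some probability changes by more than $\eta$ with probability at most $2De^{-2t\eta^2}$. So a suitable list exists with $t=O(\log L)$.

Conversely, take the network in the proof of Proposition \ref{prop_lin}, with $N=\Theta(L^{1/\nu})$. Since $\varepsilon<1$, no $r$ shares determine $M$. So again no $\nu$ of the $a_i$ are the same function of $(M,K)$. There are $q^{q|\mfK|}$ such functions, whence $N\leq(\nu-1)q^{q|\mfK|}$ and $|\mfK|=\Omega(\log L)$.
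\end{IEEEproof}

\section{Conclusion}

Over a fixed alphabet, the key needed for secure multicast depends on the size of the network as well as on the security-level. For one message symbol and fixed $q$, $r$ and $C_{\min}>r$, the worst case among solvable networks is $\Theta(|E|^r\log|E|)$ symbols of uniform key, or $r\log_q|E|+O(1)$ symbols of entropy. For $r\geq2$, it is $\Theta(\log|E|)$ for linear codes where they exist, and $\log_q\log|E|+O(1)$ under a fixed positive leakage below one symbol. Our upper bounds hold for every fixed information rate, but we have proved the matching lower bounds only for $\w=1$.

\end{document}
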